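# A Wilks inequality for overparameterized neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sluijterman, Cator and Heskes construct confidence intervals for a network output by inverting a likelihood-ratio test. Their theorem gives a $\chi^2(1)$ limit for a fixed number of parameters, under assumptions that they could not verify for a network. We show that in Gaussian regression the $\chi^2(1)$ critical value can be justified with more parameters than observations. For sufficiently wide networks, the signed root of the test statistic is a 1-Lipschitz function of the responses. The statistic is therefore stochastically smaller than $\chi^2(1)$, at every sample size, whenever the prediction is median unbiased. For shallow ReLU networks with all weights trained, we then remove the condition on the median. In every input dimension, the intervals shrink to the true value and have at least nominal asymptotic coverage outside a vanishing fraction of inputs. This holds at levels of regularization for which the network attains the minimax rate up to logarithms.

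## 1 Introduction

An interval around the prediction of a neural network is only useful if something is known about how often it contains the truth. Sluijterman, Cator and Heskes (2023), henceforth SCH, propose to report all output values that the network can produce without losing too much likelihood. The permitted loss is determined by a quantile of the $\chi^2(1)$ distribution.

Their Theorem 1 supports this choice, but leaves two issues open. Firstly, it keeps the number of parameters $p$ fixed as the sample size $n$ grows, whereas the method is intended for $p>n$. Secondly, it assumes a three times differentiable loglikelihood, weights that are estimated at rate $o_p(n^{-1/4})$, and two conditions on the Hessian. The weights of a network with redundant units are not even identifiable, and SCH state that they cannot establish their assumptions in practice.

**Contribution.** We address both issues for regression with Gaussian noise. Theorem 1 is a sharp finite-sample bound on the distribution of the test statistic, which uses none of the four assumptions and does not depend on $p$. Theorem 2, our main result, proves coverage for ReLU networks of any width $m\ge n+2$. Its conditions concern only the data distribution, the width and the amount of regularization. Both theorems also allow a penalized likelihood, an extension that SCH ask for. The conclusion is an inequality rather than a limit law, which is what coverage requires.

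**Organisation.** Section 2 describes the setting, the results and the related work. Section 3 contains examples, and Section 4 discusses limitations. The formal statements and their proofs are in the appendices.

## 2 Likelihood-ratio intervals for wide networks

We first specify the model and the interval. We then explain the idea of the proofs, describe the results, and compare them with earlier work.

### 2.1 Problem formulation

We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i=1,\dots,n$, where the errors are independent, normal and independent of the inputs. We scale the noise variance to one; an unknown variance is treated at the end of Appendix B. The target is $c_0=f_0(X_0)$ for an input of interest $X_0$.

The networks have the form
$$
f_\theta(x)=\beta+\sum_{j=1}^m a_j\,\varphi(x;\omega_j),\qquad \omega_j\in\mathcal W, \tag{1}
$$
where $\mathcal W$ is compact and $\varphi(x;\cdot)$ is continuous. A unit $\varphi$ may itself be a deep subnetwork. All of $\beta$, $a_j$ and $\omega_j$ are trained, in one of two ways.

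- *Constrained training* maximizes the loglikelihood over $\Theta=\{\theta:\|a\|_1\le B\}$.
- *Penalized training* maximizes the loglikelihood minus $\lambda\|a\|_1$, with $\lambda>0$, over the set $\Theta$ of all parameters.

For a *ReLU network*, $\varphi(x;\omega)=(\omega\cdot\tilde x)_+$, where $\tilde x=(x,1)\in\mathbb R^{d+1}$ and $\mathcal W$ is the unit sphere $\mathbb S^d$. By rescaling each unit, it is equivalent to leave $\omega_j$ free and replace $\|a\|_1$ by $\frac12\sum_j(a_j^2+\|\omega_j\|^2)$. The two options then become a Euclidean ball of weights and ordinary weight decay.

We write $\mathcal F_b$ for the class of functions $\beta+\int\varphi(\cdot\,;\omega)\,d\mu(\omega)$ in which the signed measure $\mu$ has total variation at most $b$. It contains every network with $\|a\|_1\le b$, of any width.

### 2.2 The confidence interval

Let $l(\theta)$ be the training criterion, including the penalty if there is one. The test statistic and interval of SCH are
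$$
T(c)=2\Big(\sup_{\theta\in\Theta}l(\theta)-\sup_{\theta\in\Theta:\,f_\theta(X_0)=c}l(\theta)\Big),\qquad
\mathrm{CI}=\{c:T(c)\le\chi^2_{1-\alpha}(1)\}. \tag{2}
$$
The *signed root* $R(c)$ is $\sqrt{T(c)}$ if the trained network predicts more than $c$ at $X_0$, and $-\sqrt{T(c)}$ otherwise. We write $\Phi$ for the standard normal distribution function.

### 2.3 High-level idea

If $m\ge n+2$, training is a convex problem in the outputs at $X_0,\dots,X_n$. Convexity makes $R(c)$ a 1-Lipschitz function of the responses. By the Gaussian isoperimetric inequality, $R(c_0)$ is then no more spread out around its median than a standard normal variable. It remains to locate that median.

To do so, we train a second network on the noise alone. Its predictions are exactly symmetric. When the regularization is slightly weaker than the rate-optimal choice, they are close to the errors of the real network, relative to their own standard deviation, at most training inputs. A second use of isoperimetry shows that a displacement which is small on this scale barely matters to the test. Finally, we pass to a new input by giving it an imaginary response.

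### 2.4 Distribution of the test statistic

Let $\pi_+$ and $\pi_-$ be the probabilities that the prediction is above and below $c_0$. Theorem 1 states that, for every $n$, all inputs and all $z\ge0$,
$$
P\big(T(c_0)>z^2\big)\le\Phi\big(\Phi^{-1}(\pi_+)-z\big)+\Phi\big(\Phi^{-1}(\pi_-)-z\big).
$$
If $\pi_\pm\le\frac12$, the right-hand side is at most $P(\chi^2(1)>z^2)$. Corollary 1 deduces that, for penalized training and any $f_0\in\mathcal F_b$, the threshold $\chi^2_{1-\alpha}(1)+4\lambda b$ is valid at every input and sample size.

Theorem 2 concerns the unmodified threshold. Take a ReLU network, and let $X_0,\dots,X_n$ be drawn from a bounded density on $[0,1]^d$. Suppose that
$$
(\log n)^{d/3}\ll B\le \frac{n^{(d+3)/(2d)}}{(\log n)^3}
\qquad\text{or}\qquad
n^{(d-3)/(2d)}(\log n)^3\le\lambda\ll n^{d/(2d+3)}, \tag{3}
$$
where $\ll$ means that the ratio tends to zero. Then, for every fixed $b$,
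$$
\liminf_{n\to\infty}\ \inf_{f_0\in\mathcal F_b}P\big(f_0(X_0)\in\mathrm{CI}\big)\ge1-\alpha .
$$
The guarantee also holds conditionally on all the inputs, outside an event of vanishing probability. It is therefore not the result of averaging overcoverage at some inputs against undercoverage at others.

For example, $B=(\log n)^d$ is allowed and requires no knowledge of $b$. Up to logarithmic factors, the interval then has length $O_p(n^{-1/(d+2)})$, and the mean squared error of the fit is $O_p(n^{-(d+3)/(2d+3)})$. The latter is the minimax rate for such classes (Parhi and Nowak, 2023).

### 2.5 Related work

*Wilks theorems* go back to Wilks (1938). Murphy and van der Vaart (1997) treat regular functionals in semiparametric models, which do not include the value of a nonparametric regression function at a point. The finite-sample expansions of Andresen and Spokoiny (2014) need the dimension to be small relative to $n$. Pointwise likelihood-ratio limits are known for monotone functions (Banerjee and Wellner, 2001) and smoothing splines (Shang and Cheng, 2013). Singular parametric models generally have nonstandard behaviour (Fukumizu, 2003; Drton, 2009; Ekvall et al., 2026).

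*Convex Gaussian models* are the closest setting for Theorem 1. Batlle et al. (2023) study the same statistic and refute the Burrus conjecture, according to which $\chi^2(1)$ always dominates it under positivity constraints. Theorem 1 shows that median bias is the only possible cause of such a failure. Han, Sen and Shen (2022) give normal approximations for likelihood-ratio tests under convex constraints. Gaussian concentration is an established tool for convex least squares (Chatterjee, 2014; Bellec, 2017). Median bias also governs the coverage of the sample-splitting intervals of Kuchibhotla et al. (2024).

*Wide networks* were viewed as convex models by Bengio et al. (2006), Rosset et al. (2007) and Bach (2017), and our convexity argument is theirs. For the link with weight decay and the estimation rate, see Parhi and Nowak (2023). Lemma 4 is a form of the embedding theorem of Mao, Siegel and Xu (2024). Lemma 5 uses a local linearization of the units, as in Siegel and Xu (2024).

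*Other intervals for networks* use subsampled ensembles (Meng and Li, 2025) or hidden weights that are not trained (Ballarin et al., 2026). Assessing coverage across the inputs goes back to Wahba (1983) and Nychka (1988). We know of no earlier proof that the $\chi^2(1)$ threshold in (2) is valid for a fully trained overparameterized network at a new, continuously distributed input.

## 3 Examples

### 3.1 Linear models

In an unpenalized linear model where $c_0$ is estimable, $R(c_0)$ is standard normal. Theorem 1 then holds with equality, so its constants cannot be improved.

Equality cannot be expected in general. For the constant model $f_\theta=\theta$ with penalty $\gamma\theta^2/2$ and $f_0=0$, we have $T(0)=(\sum_iY_i)^2/(n+\gamma)$. This is distributed as $\frac{n}{n+\gamma}\chi^2(1)$.

### 3.2 A narrow network

Some condition on the width is needed. Let $X_i$ be the $i$th basis vector $e_i$ of $\mathbb R^n$, let $X_0=\mathbf 1=(1,\dots,1)$, and let the units be the $n$ coordinate functions. Take $f_0=0$ and $B=1$.

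If $m=1$, the unrestricted fit lowers the residual sum of squares from $\|\varepsilon\|^2$ by at least $2\max_j|\varepsilon_j|-1$. Under the restriction $f_\theta(X_0)=0$, the fitted vector is a multiple of some $\mathbf 1-e_j$. The reduction is then at most
$$
\max_j\frac{\langle\varepsilon,\mathbf 1-e_j\rangle^2}{n-1}=O_p(1).
$$
Hence $T(0)\to\infty$ in probability, and the coverage tends to zero. With the same data and $m\ge n+2$, Corollary 1 gives coverage at least $1-\alpha$ for every $n$. Adding parameters repairs the test.

## 4 Discussion and conclusion

For wide regression networks, the $\chi^2(1)$ threshold can be justified without identifiable weights, a quadratic expansion of the likelihood or asymptotic normality of the prediction.

Our results do not contain the theorem of SCH, which allows general likelihoods and gives an exact limit when its assumptions hold. We use Gaussian noise, and the intervals may be conservative. Theorem 2 concerns most inputs from the training distribution; a prescribed or out-of-distribution input is covered only by Theorem 1 and Corollary 1. Like SCH's theorem, ours concern the exact suprema in (2), rather than the approximation computed by their DeepLR algorithm.

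### 4.1 Future work

- **Classification.** This requires a substitute for Gaussian isoperimetry that retains the sharp constant.
- **Length.** Our bound on the length is larger than the root mean squared error of the fit. We do not know whether the two have the same order at typical inputs.
- **Exact calibration.** A limit law in the setting of Theorem 2 could justify a smaller threshold.

## Appendix A: Proof of the finite-sample theorem

In this appendix the inputs are fixed. Consider any family $\{f_\theta:\theta\in\Theta\}$ with criterion
$$
l(\theta)=-\tfrac12\sum_{i=1}^n(Y_i-f_\theta(X_i))^2-\mathrm{pen}(\theta),\qquad \mathrm{pen}\ge0 .
$$
For $c\in\mathbb R$ and $v\in\mathbb R^n$, define
$$
\Omega(c,v)=\inf\{\mathrm{pen}(\theta):\theta\in\Theta,\ f_\theta(X_0)=c,\ f_\theta(X_i)=v_i\text{ for }1\le i\le n\},
$$
with $\inf\emptyset=\infty$. Let $\hat C=\{c:T(c)=0\}$ be the set of optimal predictions, which need not be a single point.

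**Theorem 1.** *Assume:*

- *H1: $Y_1,\dots,Y_n$ are independent normal variables with variance one.*
- *H2: $\Omega$ is convex and lower semicontinuous, and the sets $\{(c,v):\|v\|+\Omega(c,v)\le t\}$ are bounded.*
- *H3: $f_\theta(X_0)=c_0$ for some $\theta\in\Theta$.*

*Let $\pi_+=P(\min\hat C>c_0)$ and $\pi_-=P(\max\hat C<c_0)$. Then, for all $z\ge0$,*
$$
P\big(\pm R(c_0)>z\big)\le\Phi\big(\Phi^{-1}(\pi_\pm)-z\big). \tag{4}
$$
*Both probabilities are at most $\Phi(-z)$ for all $z>0$ if and only if $\pi_+,\pi_-\le\frac12$. In that case $T(c_0)$ is stochastically smaller than $\chi^2(1)$, and the Wasserstein-1 distance between the two laws is exactly $1-E\,T(c_0)$.*

We use two classical facts.

*Gaussian isoperimetry* (Borell, 1975; Sudakov and Tsirelson, 1978). Under H1, if $F$ is 1-Lipschitz and $P(F(Y)\le a)\ge\Phi(x)$, then
$$
P(F(Y)\le a+t)\ge\Phi(x+t)\qquad\text{for all }t\ge0. \tag{5}
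$$

*Proximal maps* (Moreau, 1965). Let $\Psi$ be proper, convex and lower semicontinuous. Then $\|y-v\|^2+2\Psi(v)$ has a unique minimizer $v(y)$, and $y-v(y)$ is a subgradient of $\Psi$ at $v(y)$. The minimum is continuously differentiable in $y$, with gradient $2(y-v(y))$. The map $v(\cdot)$ is 1-Lipschitz and is the gradient of a convex function.

**Lemma 1.** *Under H2, $T$ is convex in $c$. For every $c$ attained by the model, $R(c)$ is a 1-Lipschitz function of the response vector $y$.*

*Proof.* Up to an additive constant, $T(c)=\inf_v\{\|y-v\|^2+2\Omega(c,v)\}$, which is convex. By H2, the expression in braces has compact sublevel sets in $(c,v)$. Thus all minima below are attained, and $\hat C$ is a nonempty compact interval.

For a closed interval $I$ containing $c$, put $\Omega_I(v)=\min_{c'\in I}\Omega(c',v)$. This function is proper, convex and lower semicontinuous. Let $Q_I(y)$ and $v_I(y)$ be the minimum and the minimizer of $\|y-v\|^2+2\Omega_I(v)$, and let $D_I=Q_I-Q_{\mathbb R}$. Since $\Omega_I\ge\Omega_{\mathbb R}$, strong convexity gives
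$$
D_I\ge\|y-v_I\|^2+2\Omega_{\mathbb R}(v_I)-Q_{\mathbb R}\ge\|v_I-v_{\mathbb R}\|^2. \tag{6}
$$
On the other hand, $\nabla D_I=2(v_{\mathbb R}-v_I)$. Hence $\sqrt{D_I+\eta}$ has gradient of norm at most one for every $\eta>0$, and so $\sqrt{D_I}$ is 1-Lipschitz.

Convexity of $T$ implies
$$
R(c)=\sqrt{D_{(-\infty,c]}}-\sqrt{D_{[c,\infty)}},
$$
where at most one term is nonzero. This proves the Lipschitz bound between two response vectors unless $R(c)$ has opposite signs at them. In that case, continuity gives a zero on the connecting segment, and we add the bounds for the two pieces. $\square$

*Proof of Theorem 1.* We have $P(R(c_0)\le0)=1-\pi_+$. Lemma 1 and (5) give (4) for the plus sign, and the same argument applies to $-R(c_0)$. This proves sufficiency of $\pi_\pm\le\frac12$. Necessity follows by letting $z\downarrow0$.

Adding the two tails gives the stochastic ordering. The Wasserstein-1 distance is the integral of the absolute difference of the distribution functions. For ordered laws, this is the difference of the means. $\square$

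We now check H2 and H3 for the networks (1). Given $N$ inputs, let $\varphi_\omega\in\mathbb R^N$ be the vector of values of a unit. Let $A$ be the convex hull of $\{\pm\varphi_\omega:\omega\in\mathcal W\}$, which is compact, and set
$$
J(v)=\inf\{t\ge0:v\in\mathbb R\mathbf 1+tA\}.
$$
The function $J$ is even, positively homogeneous, convex and lower semicontinuous. The value vector of a function in $\mathcal F_b$ has $J\le b$.

If $m\ge N+1$, Carathéodory's theorem shows that $\{J\le t\}$ is exactly the set of output vectors of networks with $\|a\|_1\le t$. Apply this to the $N=n+1$ inputs $X_0,\dots,X_n$. For penalized training, $\Omega=\lambda J$. For constrained training, $\Omega$ is zero on $\{J\le B\}$ and infinite elsewhere. Two coordinates of $v$ differ by at most $2\max_\omega\|\varphi_\omega\|_\infty J(v)$, so H2 holds. Every $c$ is attained because $\beta$ is free.

**Corollary 1.** *Take a network (1) with $m\ge n+2$ and arbitrary inputs. If $f_0=0$, then $T(0)$ is stochastically smaller than $\chi^2(1)$ for both kinds of training. For penalized training and every $f_0\in\mathcal F_b$,*
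$$
P\big(T(c_0)>\chi^2_{1-\alpha}(1)+4\lambda b\big)\le\alpha .
$$

*Proof.* Changing $y$ to $-y$ changes $\hat C$ to $-\hat C$. If $f_0=0$, this gives $\pi_+=\pi_-\le\frac12$.

For general $f_0$, with value vector $f$, write the output vector as $f+h$. Since $J(h)-b\le J(f+h)\le J(h)+b$, each of the two minima defining $T(c_0)$ is within $2\lambda b$ of its counterpart for the responses $\varepsilon$ and the value $0$. $\square$

## Appendix B: Proof of the theorem for ReLU networks

**Theorem 2.** *Fix $d\ge1$, $b>0$ and $\alpha\in(0,1)$. Assume:*

- *H4: $X_0,\dots,X_n$ are independent draws from a fixed bounded density on $[0,1]^d$. The errors are independent standard normal variables, independent of the inputs.*
- *H5: The model is a ReLU network of width $m\ge n+2$.*
- *H6: $f_0\in\mathcal F_b$, where $f_0$ may depend on $n$.*
- *H7: Training is constrained or penalized, with $B$ or $\lambda$ as in (3).*

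*Then, as $n\to\infty$:*

1. *$E\big[P(c_0\notin\mathrm{CI}\mid X_0,\dots,X_n)-\alpha\big]_+\to0$.*
2. *$\sup_{c\in\mathrm{CI}}|c-c_0|\to0$ in probability.*
3. *For constrained training, the fitted network $\hat f$ satisfies*
$$
\sum_{i=1}^n(\hat f(X_i)-f_0(X_i))^2=O_p\big((B^2n\log n)^{d/(2d+3)}\big).
$$
*If also $B^d=o(n)$, the length of $\mathrm{CI}$ is $O_p\big((B^d/n)^{1/(d+2)}\big)$.*

We prove four lemmas, then the theorem, and finally comment on the assumptions. The constant $C$ may change from line to line and depends only on $d$, $b$ and the bound on the density. The constant $C_z$ may also depend on $z$.

### B.1 Approximately symmetric predictions

**Lemma 2.** *Assume H1 and H2, that every $c$ is attained, and that the optimal prediction $\hat c$ is unique. Suppose that $\hat c-c_0=g'+u$, where $g'$ has a symmetric distribution, $Eg'^2=s^2\in(0,\infty)$ and $Eu^2\le\rho^2s^2$. Then, for every $z>0$,*
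$$
P(T(c_0)>z^2)\le2\Phi(-z)+C_z\rho^{1/3},
$$
*with a constant that depends only on $z$.*

*Proof.* An affine relabelling of the $c$-axis preserves Lemma 1, so we take $c_0=0$ and $s=1$. We may assume that $\rho$ is positive and smaller than a constant depending on $z$.

By symmetry of $g'$, the negative part of $\hat c$ has $L^2$ norm at least $2^{-1/2}-\rho\ge\frac12$. Consequently, there is a deterministic $L\ge\frac14$ with
$$
P(\hat c\le-L)>e^{-4L}\ge\Phi(-\sqrt{8L}).
$$
Indeed, otherwise the negative part would have second moment at most $\frac1{16}+\int_0^\infty2xe^{-4x}dx=\frac3{16}<\frac14$.

Since $\hat c\le-L$ implies $R(-L)\le0$, inequality (5) gives
$$
P\big(R(-L)\le\sqrt{8L}+t\big)\ge\Phi(t).
$$
Take $t=\rho^{-1/15}$ and $\delta=\rho^{4/5}$. Let $\mathcal E$ be the event that both $R(-L)\le\sqrt{8L}+t$ and $\hat c\le\delta$. Symmetry and Chebyshev's inequality yield
$$
P(\mathcal E)\ge\tfrac12-\rho^2/\delta^2-\Phi(-t)\ge\Phi(-C'\rho^{1/3})
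$$
for a universal constant $C'$.

We claim that $R(0)\le5\rho^{1/3}$ on $\mathcal E$. This is clear if $\hat c\le0$. If $0<\hat c\le\delta$, then $R(-L)\ge0$, so
$$
T(-L)\le16L+2t^2\le L(16+8t^2).
$$
Convexity of $T$ and $T(\hat c)=0$ now give
$$
T(0)\le\frac{\hat c}{\hat c+L}\,T(-L)\le\delta(16+8t^2)\le24\rho^{2/3},
$$
which proves the claim.

As $5\rho^{1/3}\le z$, a second application of (5) gives $P(R(0)>z)\le\Phi(-z+(5+C')\rho^{1/3})$. The lower tail is treated in the same way, and $\Phi$ is Lipschitz. $\square$

### B.2 Coverage at the training inputs

Consider $N$ fixed training inputs and a network (1) with $m\ge N+1$. Let $f\in\mathbb R^N$ be the vector of true values, with $J(f)\le b$. Let $T_i$ be the statistic for the true value at the $i$th input. Denote the fitted vector for responses $y$ by $\hat v(y)$, and put
$$
r(y)=y-\hat v(y),\qquad \|r\|_*=\max_\omega|\langle r,\varphi_\omega\rangle|.
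$$
Residuals are orthogonal to $\mathbf 1$ because $\beta$ is free. By the definition of $J$,
$$
|\langle r,v\rangle|\le\|r\|_*J(v)\qquad\text{if }r\perp\mathbf 1\text{ and }J(v)<\infty. \tag{7}
$$

**Lemma 3.** *Suppose that $\|r(\varepsilon)\|_*$ and $\|r(f+\varepsilon)\|_*$ have $L^2$ norm at most $\Lambda$. Let $G$ be a positive semidefinite $N\times N$ matrix with unit diagonal, operator norm $\|G\|$, and $E\,J(G\varepsilon)^2<\infty$. Then, for $z>0$,*
$$
\frac1N\sum_{i=1}^N\big[P(T_i>z^2)-2\Phi(-z)\big]_+\le\frac{4\Lambda\sqrt{E\,J(G\varepsilon)^2}}{N}+C_z\Big(\frac{b\Lambda\|G\|}{N}\Big)^{1/6}.
$$

*Proof.* Write
$$
\hat v(f+\varepsilon)-f=\hat v(\varepsilon)+u,\qquad u=r(\varepsilon)-r(f+\varepsilon).
$$
The map $\hat v$ is odd, so $\hat v(\varepsilon)$ is symmetric. Monotonicity of subgradients gives
$$
0\le\big\langle r(f+\varepsilon)-r(\varepsilon),\,\hat v(f+\varepsilon)-\hat v(\varepsilon)\big\rangle=-\langle u,u+f\rangle.
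$$
Together with (7), this yields
$$
E\|u\|^2\le E|\langle u,f\rangle|\le2b\Lambda. \tag{8}
$$

Next we bound $s_i^2=E\,\hat v_i(\varepsilon)^2$ from below for most $i$. Let $\Gamma=E[\hat v(\varepsilon)\varepsilon^T]$. By Gaussian integration by parts, $\Gamma$ is the expected Jacobian of $\hat v$. Since $\hat v$ is the 1-Lipschitz gradient of a convex function, $\Gamma$ is symmetric and $0\preceq\Gamma\preceq I$. Bessel's inequality gives $s_i\ge\|\Gamma e_i\|$. Moreover, by (7) and Cauchy–Schwarz,
$$
\begin{aligned}
\sum_i\|G^{1/2}(I-\Gamma)e_i\|^2&=\operatorname{tr}\big(G(I-\Gamma)^2\big)\le\operatorname{tr}\big(G(I-\Gamma)\big)\\
&=E\langle r(\varepsilon),G\varepsilon\rangle\le\Lambda\sqrt{E\,J(G\varepsilon)^2}.
\end{aligned}
$$

Call $i$ good if $\|G^{1/2}(I-\Gamma)e_i\|\le\frac12$. At most $4\Lambda\sqrt{E\,J(G\varepsilon)^2}$ indices are not good, which accounts for the first term in the bound. For a good index, $\|G^{1/2}e_i\|=1$ implies
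$$
\tfrac12\le\|G^{1/2}\Gamma e_i\|\le\|G\|^{1/2}s_i .
$$
The prediction at a training input is unique, so Lemma 2 applies with $\rho_i^2=4\|G\|\,Eu_i^2$. By Jensen's inequality and (8), the average of $\rho_i^{1/3}$ is at most $(8b\Lambda\|G\|/N)^{1/6}$. $\square$

### B.3 Two properties of ReLU units

From here on the units are ReLU units and the inputs lie in $[0,1]^d$. We use the Sobolev norms $\|g\|_{H^s}^2=\int(1+\|\xi\|^2)^s|\hat g(\xi)|^2d\xi$, where $\hat g$ is the Fourier transform.

**Lemma 4.** *If $v$ is the value vector of a smooth, compactly supported function $g$ on $\mathbb R^d$, then $J(v)\le C\|g\|_{H^{(d+3)/2}}$.*

*Proof.* We follow Mao, Siegel and Xu (2024). Fourier inversion in polar coordinates gives $g(x)=\int_{\mathbb S^{d-1}}g_w(w\cdot x)\,dw$, where the real function $g_w$ has Fourier transform proportional to $|t|^{d-1}\hat g(tw)$. Therefore
$$
\int\|g_w\|_{H^2(\mathbb R)}^2\,dw=C\int\|\xi\|^{d-1}(1+\|\xi\|^2)^2|\hat g(\xi)|^2d\xi\le C\|g\|_{H^{(d+3)/2}}^2 .
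$$
For $|t|\le\sqrt d$, Taylor's formula reads
$$
g_w(t)=g_w(-\sqrt d)+g_w'(-\sqrt d)(t+\sqrt d)_++\int_{-\sqrt d}^{\sqrt d}g_w''(s)(t-s)_+\,ds .
$$
Both $\sup|g_w'|$ and $\int_{-\sqrt d}^{\sqrt d}|g_w''|$ are at most $C\|g_w\|_{H^2}$, and $(w\cdot x-s)_+$ is $\sqrt{1+s^2}$ times a unit. So the value vector of $g_w(w\cdot x)$ has $J\le C\|g_w\|_{H^2}$. Integrate over $w$ and apply Cauchy–Schwarz. $\square$

**Lemma 5.** *Take $N\in\{n,n+1\}$ inputs as in H4, and let $1\le M\le n/\log n$ be deterministic. With probability tending to one, there is an orthogonal projection $\Pi$ on $\mathbb R^N$, depending only on the inputs, such that $\Pi\mathbf 1=\mathbf 1$,*
$$
\operatorname{rank}\Pi\le CM^d\qquad\text{and}\qquad E\big(\|(I-\Pi)\varepsilon\|_*^2\mid\text{inputs}\big)\le CnM^{-3}\log n .
$$

*Proof.* First, $P(|\omega\cdot\tilde X|\le t)\le Ct$ uniformly in $\omega=(w,w_0)\in\mathbb S^d$. If $\|w\|\ge1/(4\sqrt d)$, this follows from the volume of a slab. Otherwise $|\omega\cdot\tilde x|\ge\frac12$ on the whole cube.

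Choose a $1/M$-net of $\mathbb S^d$ with at most $CM^d$ points. Since $n/M\ge\log n$, Chernoff's inequality and a union bound show that, with probability tending to one, every net point $\omega'$ satisfies
$$
\#\{i:|\omega'\cdot\tilde X_i|\le\sqrt{d+1}/M\}\le Cn/M .
$$
Let $\Pi$ project onto the span of $\mathbf 1$ and the value vectors of the functions $\tilde x_k\,1\{\omega'\cdot\tilde x>0\}$, for $k\le d+1$ and $\omega'$ in the net.

If $\|\omega-\omega'\|\le1/M$, then $(\omega\cdot\tilde x)_+$ and $(\omega\cdot\tilde x)1\{\omega'\cdot\tilde x>0\}$ differ only in the slab above, and by at most $\sqrt{d+1}/M$. Hence $\|(I-\Pi)\varphi_\omega\|^2\le CnM^{-3}$ for every $\omega$.

This bounds the variance of each centred normal variable $\langle(I-\Pi)\varepsilon,\varphi_\omega\rangle$. Their maximum absolute value over an $n^{-3}$-net, with at most $Cn^{3d}$ points, has second moment at most $CnM^{-3}\log n$. Passing to the whole sphere adds at most $Cn^{-5/2}\|\varepsilon\|$, whose second moment is $O(n^{-4})$ and is absorbed in this bound. $\square$

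### B.4 Proof of Theorem 2

In Steps 1 and 2, the network is trained on $N\in\{n,n+1\}$ observations, with the same $B$ or $\lambda$ in both cases. Put $K=n^{1/(2d+3)}$ and $q=\chi^2_{1-\alpha}(1)$.

**Step 1: residuals and estimation error.** We show that
$$
\|\hat v(f+\varepsilon)-f\|^2=o_p(n), \tag{9}
$$
and that, on a set of inputs with probability tending to one, Lemma 3 applies with a deterministic $\Lambda=o(K^d)$.

*Constrained training.* Take $M=(B^2n\log n)^{1/(2d+3)}$. The upper bound on $B$ gives $M^d\le n/\log n$, so Lemma 5 applies. By (7), every $h$ with $J(h)\le2B$ satisfies
$$
2\langle\varepsilon,h\rangle-\|h\|^2\le W:=\|\Pi\varepsilon\|^2+4B\|(I-\Pi)\varepsilon\|_* .
$$
Given the inputs, the $L^2$ norm of $W$ is at most $CM^d+CB\sqrt{n\log n}\,M^{-3/2}\le CM^d$.

Let $f'$ be either $0$ or $f$, and put $h=\hat v(f'+\varepsilon)-f'$ and $r=\varepsilon-h$. For large $n$ we have $b\le B/2$, so $J(h)\le2B$. The fitted vector maximizes $\langle r,\cdot\rangle$ over $\{J\le B\}$, which gives
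$$
B\|r\|_*\le\langle r,h+f'\rangle\le\langle r,h\rangle+\tfrac12B\|r\|_* .
$$
It follows that
$$
\|h\|^2+B\|r\|_*\le\|h\|^2+2\langle r,h\rangle=2\langle\varepsilon,h\rangle-\|h\|^2\le W .
$$
This proves (9) and the error bound in part 3. We may also take $\Lambda=CM^d/B$, for which
$$
\Lambda K^{-d}=C\big((\log n)^d/B^3\big)^{1/(2d+3)}\to0 .
$$

*Penalized training.* A residual is a subgradient of $\lambda J$, so $\|r(y)\|_*\le\lambda$ for every $y$. We may thus take $\Lambda=\lambda=o(K^d)$.

For (9), take $M=(n(\log n)^2/\lambda^2)^{1/3}$. By (3), $1\le M^d\le n/\log n$ for large $n$. Lemma 5 and Markov's inequality give $\|(I-\Pi)\varepsilon\|_*\le\lambda/2$ with probability tending to one. On this event, comparing the criterion at $\hat v=f+h$ with that at $f$ yields
$$
\|h\|^2+2\lambda J(\hat v)\le2\langle\varepsilon,h\rangle+2\lambda b\le2\|\Pi\varepsilon\|^2+\tfrac12\|h\|^2+\lambda(J(\hat v)+b)+2\lambda b .
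$$
Hence $\|h\|^2\le4\|\Pi\varepsilon\|^2+6\lambda b=o_p(n)$.

**Step 2: coverage at a training input.** Let $\psi$ be smooth, even and supported in the ball of radius $\frac12$, with $\int\psi^2=1$. Put $\kappa=\psi*\psi$ and
$$
G_{ij}=\kappa\big(K(X_i-X_j)\big).
$$
This matrix is positive semidefinite with unit diagonal. Its entries are bounded by one in absolute value and vanish when $\|X_i-X_j\|>1/K$. Since $nK^{-d}\ge\sqrt n$, Chernoff's inequality and a union bound over the rows give $\|G\|\le CnK^{-d}$ with probability tending to one.

The vector $G\varepsilon$ is the value vector of $\sum_j\varepsilon_j\kappa(K(\cdot-X_j))$. By Lemma 4 and independence of the errors,
$$
E\big(J(G\varepsilon)^2\mid\text{inputs}\big)\le CN\|\kappa(K\,\cdot)\|^2_{H^{(d+3)/2}}\le CnK^3 .
$$
Because $K^{3/2}n^{-1/2}=K^{-d}$, the bound of Lemma 3 is at most
$$
C\Lambda K^{-d}+C_z(\Lambda K^{-d})^{1/6}\to0
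$$
on a set of inputs with probability tending to one. The left-hand side of that lemma is always at most one, and the observations are exchangeable. Therefore, for any training index $i$ and every $z>0$,
$$
E\big[P(T_i>z^2\mid\text{inputs})-2\Phi(-z)\big]_+\to0. \tag{10}
$$

**Step 3: the interval at a new input shrinks.** Add an imaginary observation $Y_0=c_0+\varepsilon_0$ at $X_0$, with an independent standard normal error. We keep the notation $T$ for the statistic of the original sample. The fitted value $\tilde c$ at $X_0$ in the enlarged sample is the minimizer of
$$
T(c)+(Y_0-c)^2. \tag{11}
$$
Let $h$ be the error vector of the enlarged fit. Exchangeability and (9) give
$$
E\min\{(\tilde c-c_0)^2,1\}\le E\min\{\|h\|^2/(n+1),1\}\to0 .
$$

Fix $\eta>0$, and let $\mathcal E$ be the event that $\mathrm{CI}$ contains a point $c\ge c_0+\eta$. On $\mathcal E$, convexity gives $T(c_0+\eta)\le T(c')+q$ for every $c'\le c_0+\eta/2$. If also $\varepsilon_0\ge\eta+q/\eta$, then for all these $c'$,
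$$
(Y_0-c')^2-(Y_0-c_0-\eta)^2\ge\eta\varepsilon_0-\tfrac34\eta^2>q .
$$
None of them can then minimize (11). Since $\varepsilon_0$ is independent of $\mathcal E$,
$$
P(\mathcal E)\,\Phi(-\eta-q/\eta)\le P(\tilde c>c_0+\eta/2)\to0 .
$$
The same argument applies below $c_0$, which proves part 2.

**Step 4: coverage at a new input.** Let $\tilde T$ be the statistic for the value $c_0$ at $X_0$ in the enlarged sample. Put $\hat c=\min\hat C$ and $e=\hat c-c_0$, so that $e=o_p(1)$ by Step 3. Bounding the minimum of (11) by its value at $\hat c$ gives
$$
\tilde T\ge T(c_0)+\varepsilon_0^2-(\varepsilon_0-e)^2,
$$
and hence $T(c_0)\le\tilde T+e^2+2|\varepsilon_0e|$. For $0<z<\sqrt q$, we obtain
$$
P(T(c_0)>q\mid\text{inputs})\le P(\tilde T>z^2\mid\text{inputs})+P\big(e^2+2|\varepsilon_0e|>q-z^2\mid\text{inputs}\big).
$$
The last term has expectation tending to zero, and (10) with $N=n+1$ applies to $\tilde T$. Thus
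$$
\limsup_{n\to\infty}E\big[P(T(c_0)>q\mid\text{inputs})-\alpha\big]_+\le2\Phi(-z)-\alpha .
$$
Letting $z\uparrow\sqrt q$ proves part 1.

**Step 5: length.** Consider constrained training. For $c\in\mathrm{CI}$, let $\hat f_c$ be an optimal network among those with value $c$ at $X_0$. By (6) with $I=\{c\}$,
$$
\sum_{i=1}^n\big(\hat f_c(X_i)-\hat f(X_i)\big)^2\le q .
$$
The function $\hat f_c-\hat f$ is $2B$-Lipschitz. If $N_t\ge1$ training inputs lie within distance $t$ of $X_0$, it follows that
$$
|c-\hat f(X_0)|\le2Bt+\sqrt{q/N_t}.
$$
For $t\le1$, partition the cube into at most $Ct^{-d}$ cells of diameter at most $t$. Assign to each of the $n+1$ inputs the reciprocal of the number of inputs in its cell. These numbers sum to the number of occupied cells, so exchangeability gives $E(N_t+1)^{-1}\le C/(nt^d)$.

Take $t=(nB^2)^{-1/(d+2)}$. Then $nt^d=(n/B^d)^{2/(d+2)}\to\infty$, so $N_t\ge1$ with probability tending to one. Both terms in the bound are $O_p\big((B^d/n)^{1/(d+2)}\big)$, which completes part 3. $\square$

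### B.5 Comments on the assumptions

The width condition in H5 supplies convexity, and there is no upper limit on the width. In H7, the lower bound on $B$ and the upper bound on $\lambda$ make the bias negligible relative to the noise in the prediction. The other two bounds keep the network from interpolating the data. Because H6 allows $f_0$ to vary with $n$, all conclusions are uniform over $\mathcal F_b$.

The noise variance $\sigma^2>0$ need not be known. For constrained training, maximizing the likelihood over the variance as well gives the statistic $n\log(\mathrm{RSS}_c/\mathrm{RSS})$, where $\mathrm{RSS}_c$ and $\mathrm{RSS}$ are the restricted and unrestricted residual sums of squares. Since $\log(1+x)\le x$, this is at most
$$
T(c)\,\frac{n\sigma^2}{\mathrm{RSS}},
$$
where $T$ is the statistic for known variance. Dividing the responses by $\sigma$ changes $B$ and $b$ only by a constant factor, which affects only the constants in the proof. By (9), $\mathrm{RSS}/(n\sigma^2)\to1$ in probability. Part 1 of Theorem 2, applied at levels slightly larger than $\alpha$, therefore gives the same coverage guarantee for this statistic.
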